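# Stable Fixed Points of Random Differentiable Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods reach an approximate local minimum of a smooth loss in a number of steps that barely depends on the dimension. Symplectic gradient adjustment and its relatives aim to do the same for stable fixed points of games. Worst-case obstructions leave open whether this is possible in typical games, or in games that are nearly potential. We answer the question for $n$-player games whose losses are correlated isotropic Gaussian fields with weight decay.

The answer is a dichotomy. If the game is exactly potential, or the weight decay exceeds a sharp threshold, an approximately stable fixed point can be found in a number of steps independent of the dimension $d$. Below the threshold, any fixed nonzero Hamiltonian component makes the problem hard, even if marginal stability is accepted. Every algorithm using gradients and Hessian-vector products then needs $\Omega(d)$ queries, and polynomials of degree $o(d)$ in the entire game fail. Both statements include games with exponentially many stable fixed points.

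## 1 Introduction

Training on a single loss rests on a robust fact. However rugged the loss, a gradient method soon arrives at a point where the gradient is small and the curvature is almost nonnegative (Jin et al., 2017). Letcher et al. (2019) proposed stable fixed points as the counterpart of local minima when several losses interact. They split the Jacobian of a game into a symmetric (potential) part and an antisymmetric (Hamiltonian) part. The splitting led to *symplectic gradient adjustment* (SGA), which converges to a stable fixed point when started close to one.

The question behind this line of work is global: can some adjustment of the gradients find a stable fixed point of a large nonconvex game from scratch? This paper answers it for the standard Gaussian model of a rugged landscape.

### 1.1 Background and problem description

Carefully constructed games defeat gradient methods, but such constructions say little about typical games. There is also a reason for optimism. On a random loss, local methods are believed to miss the deep, isolated minima and to find *marginal* ones, which are almost flat in many directions and come in large branching families. One might expect a weak rotational force to deform these into families of marginally stable fixed points, which a good algorithm could follow. We show that such families do not exist.

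### 1.2 Outline and summary of main contributions

**The dichotomy.** A random game has weight decay $\mu$ and a correlation $\rho$ between the losses of different players. Theorem 9 is the main result. Together with theorem 2 and example 2, it gives the following picture.

| Regime | Stable fixed points |
|---|---|
| $\mu>1$ | found by descent on the Hamiltonian |
| potential, any $\mu$ | found approximately by noisy gradient descent |
| $\mu<1$, zero-sum | do not exist |
| $\mu<1$, any other $\rho$ | hard to find, although exponentially many exist for small $\mu$ |

**The infinitesimal structure of random games.** Section 2 describes the stable Jacobians and counts the points at which they occur. The key result is theorem 8. Unless the game is potential, there is a distance at which many approximately stable fixed points cannot be mutually equidistant.

**Algorithms.** Section 3 proves two lower bounds. The first allows unlimited computation and $cd$ queries. It covers SGA, consensus optimization and optimistic methods, combined with any optimizer. The second allows access to the whole game and limits only the sensitivity of the output to noise. Neither is a lower bound against all polynomial-time algorithms.

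### 1.3 Related work

Letcher (2021) and Hsieh et al. (2021) construct games on which broad classes of methods fail to converge. Worst-case hardness of min-max optimization is due to Daskalakis et al. (2021), and for product constraints to Bernasconi and Castiglioni (2026) and Bernasconi et al. (2026).

Our model is an $n$-player version of the random vector fields of Fyodorov and Khoruzhenko (2016), who found the transition at $\mu=1$ in the expected number of equilibria. Ben Arous et al. (2021) showed that stable equilibria of non-gradient fields are absent just below the transition. Our mechanism is that the same phenomenon recurs at short distances for every $\mu$. Cugliandolo et al. (1997) argued on physical grounds that non-gradient forces keep the plain dynamics of a spin glass from freezing, although stable states survive.

Overlap gaps were introduced by Gamarnik and Sudan (2014) and extended to many points by Rahman and Virág (2017). The closest hardness result is that of Huang and Sellke (2025), for local optima of spin glasses that are stable *with a gap*. For a single loss the gap is essential, since marginal optima are easy to find. Here no gap is assumed. We borrow their use of positive correlation along a chain of instances, and take the use of Ramsey's theorem from Gamarnik and Kızıldağ (2023). Montanari and Subag (2026) determine how well Lipschitz algorithms solve independent random equations, with no stability requirement.

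**Notation.** For $g\in\mathbb C^n$, operations are entrywise and $\langle g\rangle=\frac1n\sum_i g_i$. Constants never depend on $d$, which is taken large. *With overwhelming probability* (w.o.p.) means with probability at least $1-e^{-cd}$ for some $c>0$.

## 2 The Infinitesimal Structure of Random Games

There are $n\ge2$ players, each controlling $d/n$ coordinates of $w\in\mathbb R^d$. Let $P_i$ be the projection onto the block of player $i$. We identify $g\in\mathbb C^n$ with the matrix $\sum_i g_iP_i$.

**Definition 1 (random game).** Let $K(r)=\int e^{-tr}\nu(dt)$, where $\nu$ is a finite measure with compact support in $(0,\infty)$. Choose units so that $K'(0)=-1$ and $K''(0)=1$. Fix $\mu>0$ and $\rho\in[-\frac1{n-1},1]$, and put $\rho_{ii}=1$ and $\rho_{ij}=\rho$ for $i\ne j$. The losses are
$$\ell_i(w)=\tfrac\mu2|P_iw|^2+V_i(w),$$
where the $V_i$ are centered jointly Gaussian fields with
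$$\mathbb E\,V_i(x)V_j(y)=\frac{\rho_{ij}}d\,K\big(\tfrac12|x-y|^2\big).$$

The simultaneous gradient is $\xi(w)=\mu w+f(w)$, where $f=\sum_iP_i\nabla V_i$. Its Jacobian is $J(w)$. The scaling makes $|f|$ and $\|J\|$ of order one.

**Example 1 (from zero-sum to potential).** The choice $K(r)=e^{-r}$ is the squared-exponential kernel. For any $K$, put $\tau=(1+(n-1)\rho)/n\in[0,1]$. The antisymmetric part $A$ of the Jacobian satisfies $\frac1d\mathbb E\|A\|_F^2=(1-\tau)/2$. At $\tau=1$ the game is potential. At $\tau=0$ it is zero-sum, apart from the weight decay.

### 2.1 Stable Fixed Points

A lower bound is stronger when its target is easier to hit, so we adopt a permissive notion of stability.

**Definition 2.** A point $w$ is an **$(\epsilon,M)$-stable fixed point** if $|\xi(w)|\le\epsilon$ and
$$d^{-1/2}\big\|e^{-tJ(w)}\big\|_F\le Me^{\sqrt t}\qquad\text{for }0\le t\le1/\epsilon .$$

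The condition asks that a random perturbation not grow exponentially under the linearized dynamics. For $M\ge1$ it holds at the stable fixed points of Letcher et al., where $J\succeq0$, and also when $J\succeq-\sqrt\epsilon\,I$. It holds at any fixed point whose linearization is Lyapunov stable with overshoot at most $M$. It even tolerates $o(d)$ unstable directions.

### 2.2 The Jacobian

Write $\Gamma=-K'$ and $r=\frac12|x-y|^2$. The kernel $\int\left(\begin{smallmatrix}1&-t\\-t&t^2\end{smallmatrix}\right)e^{-tr}\nu(dt)$ is positive semidefinite. We may therefore adjoin Gaussian fields $\theta_i$ so that, omitting the factor $\rho_{ij}/d$,
$$
\begin{aligned}
\operatorname{Cov}(\theta_i(x),V_j(y))&=-\Gamma(r),\qquad \operatorname{Cov}(\theta_i(x),\theta_j(y))=-\Gamma'(r),\\
\operatorname{Cov}(\theta_i(x),\partial_bV_j(y))&=\Gamma'(r)\,b\cdot(x-y),\\
\operatorname{Cov}(\partial_aV_i(x),\partial_bV_j(y))&=\Gamma(r)\,a\cdot b+\Gamma'(r)\,\big(a\cdot(x-y)\big)\big(b\cdot(x-y)\big).
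\end{aligned}\tag{1}
$$
For the squared-exponential kernel, $\theta_i=-V_i$.

At a fixed $w$, differentiating the covariances shows that the $W_i=\nabla^2V_i-\theta_iI$ are GOE matrices with off-diagonal variance $1/d$ and correlations $\rho_{ij}$. Thus
$$J(w)=\lambda(w)+X(w),\qquad \lambda_i=\mu+\theta_i,\qquad X=\sum_iP_iW_i .$$
Moreover $\xi(w)$, $\lambda(w)$ and $X(w)$ are independent, and $\xi(w)\sim N(\mu w,I/d)$.

The large-$d$ limit of $X$ has a standard model. Let $H$ be spanned by unit vectors $e_i$ with inner products $\rho_{ij}$, and give $\mathcal B=\mathbb C^n$ the inner product $\langle\bar bb'\rangle$. On the space $\bigoplus_{k\ge0}\mathcal B\otimes(H\otimes\mathcal B)^{\otimes k}$, let $\mathcal B$ multiply the first factor and put $l_i\zeta=1\otimes e_i\otimes\zeta$. Then $l_i^*$ annihilates level zero, and
$$l_i^*\,b\,l_j=\rho_{ij}\langle b\rangle .\tag{2}$$
Let $\Omega=1\in\mathcal B$, and write $\operatorname{tr}y=(\Omega,y\Omega)$ and $\|y\|_2=|y\Omega|$.

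We use two published facts. The normalized trace of any polynomial in $(P_i,W_i)$ converges in probability to $\operatorname{tr}$ of the same polynomial in $(P_i,l_i+l_i^*)$ (asymptotic freeness; see Anderson et al., 2010). Its operator norm also converges to the corresponding norm (Fan et al., 2021). The limit of $X$ is therefore
$$\mathsf X=\mathsf X_++\mathsf X_-,\qquad \mathsf X_+=\sum_iP_il_i,\qquad \mathsf X_-=\sum_iP_il_i^* .$$

**Lemma 1 (regularity).** There are $R,L$ such that the following hold w.o.p. Write $B=\{|w|\le R\}$.

1. For all $w$, $|f(w)|\le\mu\max(|w|,R)-2$. On $\{|w|\le R+1\}$, the fields $V_i,\theta_i,f$ and their first three derivatives have operator norm at most $L$.
2. For any fixed polynomial and tolerance, the normalized trace of that polynomial in $X(w),X(w)^\intercal,P_1,\dots,P_n$ is within the tolerance of its limit, simultaneously for all $w\in B$.

*Proof.* A directional derivative of fixed order along unit vectors has variance $O(1/d)$. Its increments have standard deviation $O(d^{-1/2})$ times the distance between the arguments. On a ball of radius $r$, Dudley's bound gives expected supremum $O(\sqrt{\log(2+r)})$. By Borell's inequality, an excess of $t$ has probability at most $e^{-cdt^2}$. A union bound over $r=2^k$ proves the first claim.

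On the convex set where all $\|W_i\|\le 2L$, a normalized trace is $O(1/d)$-Lipschitz in the underlying standard Gaussians. A Lipschitz extension of it deviates from the limit by a fixed amount with probability at most $e^{-cd^2}$. Take a union bound over a net of $B$ of size $e^{O(d)}$, and use the first claim to pass to all of $B$. ∎

In particular, every point with $|\xi|\le1$ lies in $B$.

**Theorem 2 (stable fixed points are abundant).** Let $\rho>-\frac1{n-1}$. For sufficiently small $\mu$ there is $c>0$ such that, w.o.p., $\xi$ has at least $e^{cd}$ zeros with $J\succ0$.

*Proof.* Let $Y$ be $-\sum_iV_i$, rescaled to variance $1/d$. For fixed $x$, regression gives
$$V_i(x+v)=-aY(x)K(\tfrac12|v|^2)+\tilde V_i(v),$$
where $a>0$ is a constant and $\tilde V$ is independent of $Y(x)$. As in lemma 1, there is $L'$ independent of $\mu$ such that the first two derivatives of $\tilde V$ are bounded by $L'$ on the unit ball, except with probability $e^{-3d}$.

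Fix a large $b$. Choose $e^{bd}$ points so far apart that the correlations of $Y$ between them are at most $1/b$. Slepian's comparison with equicorrelated variables shows that w.o.p. one of them, $x$, has $Y(x)\ge\sqrt{2b-4}$. The probability that any point with so large a value violates the bound on $\tilde V$ is at most $e^{bd}e^{-(b-2)d}e^{-3d}$.

The Hessian of $-K(\frac12|v|^2)$ is $I+O(|v|^2)$. Hence $J\succeq (aY(x)/2-nL')I$ on a ball of fixed small radius around $x$, while $|\xi(x)|\le nL'+\mu|x|$. If $b$ is large and $\mu|x|\le1$, then $\xi$ points outward on the boundary of this ball, so it vanishes inside.

For small $c$, a union bound handles $e^{cd}$ well-separated families of points at once. They all fit in a ball whose radius is independent of $d$. Take $\mu$ below the inverse of that radius. ∎

### 2.3 The Region of Stability

Put $(Tg)_i=\frac1n\sum_j\rho_{ij}g_j$ and $Q(g)=\langle g\,Tg\rangle$. Define
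$$\mathcal G=\{g>0:\langle g^2\rangle\le1\},\qquad \Lambda(g)=\frac1g+Tg,\qquad \Phi(g)=-\langle\log g\rangle+\tfrac12Q(g).$$

We use the Fuglede–Kadison (1952) determinant, given by $\log\Delta(y)=\lim_{\eta\downarrow0}\frac12\operatorname{tr}\log(y^*y+\eta^2)$. It is multiplicative and satisfies $\Delta(y)\le\|y\|_2$. Along paths of invertible operators, $\frac{d}{dt}\log\Delta(y)=\operatorname{Re}\operatorname{tr}(\dot yy^{-1})$.

**Lemma 3 (stable Jacobians).**

1. If $g\in(\mathbb C\setminus\{0\})^n$ and $\langle|g|^2\rangle<1$, then $\Lambda(g)+\mathsf X$ is invertible.
2. If $g\in\mathcal G$, then $\log\Delta(\Lambda(g)+\mathsf X)\le\Phi(g)$.
3. If $\lambda\in\mathbb R^n$ and $\|e^{-t(\lambda+\mathsf X)}\|_2=O(e^{\sqrt t})$, then $\lambda\in\Lambda(\mathcal G)$.

*Proof.* By (2), $\mathsf X_-g\mathsf X_+=Tg$. Therefore
$$\mathsf J:=\Lambda(g)+\mathsf X=(1+\mathsf X_-g)\,g^{-1}(1+g\mathsf X_+).$$
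Also by (2), both $g\mathsf X_+$ and $(\mathsf X_-g)^*$ are $\langle|g|^2\rangle^{1/2}$ times an isometry. This proves the first claim.

Moreover $\mathsf J^{-1}\Omega=\sum_k(-g\mathsf X_+)^kg\Omega$, and the terms lie in different levels. Hence
$$\operatorname{tr}(b\mathsf J^{-1})=\langle bg\rangle,\qquad \|\mathsf J^{-1}\|_2^2=\frac{\langle|g|^2\rangle}{1-\langle|g|^2\rangle}.\tag{3}$$

For the second claim, put $\mathsf J_t=\Lambda(tg)+\mathsf X$. By (3), $\log\Delta(\mathsf J_t)$ and $\Phi(tg)$ both have derivative $-1/t+tQ(g)$ on $(0,1)$. Their difference vanishes as $t\to0$, so they agree. Finally, (3) gives
$$\Delta(\mathsf J_1)/\Delta(\mathsf J_t)\le\|1+(\mathsf J_1-\mathsf J_t)\mathsf J_t^{-1}\|_2\le1+O(\sqrt{1-t}).$$

For the third claim, let $\mathcal G^\circ$ be the part of $\mathcal G$ where $\langle g^2\rangle<1$. We note three facts.

- The derivative of $\Lambda$ is $-g^{-1}(I-gTg)g^{-1}$, and $gTg$ is positive semidefinite with trace $\langle g^2\rangle$. So $\Lambda(\mathcal G^\circ)$ is open.
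- Brouwer's theorem for $g\mapsto1/(\lambda-Tg)$ on $[0,1]^n$ shows that $\Lambda(\mathcal G^\circ)$ contains $[3,\infty)^n$.
- Since $|Tg|\le1$ on $\mathcal G$, bounded values of $\Lambda$ come from a compact subset of $\mathcal G$.

Decrease the scalar $z$ from $+\infty$. Suppose $\lambda+z$ first leaves $\Lambda(\mathcal G^\circ)$ at some $z_*>0$. Then $\langle g^2\rangle\to1$ as $z\downarrow z_*$, and (3) gives $\|(\lambda+z+\mathsf X)^{-1}\|_2\to\infty$. But
$$(\lambda+z+\mathsf X)^{-1}\Omega=\int_0^\infty e^{-tz}e^{-t(\lambda+\mathsf X)}\Omega\,dt$$
stays bounded. So no such $z_*$ exists, and we may let $z\downarrow0$. ∎

Let $\mathcal G_0$ be the compact subset of $\mathcal G$ on which every $g_i\ge g_0:=1/(\mu+L+1)$. The points of **type** $g$ and accuracy $\epsilon$ form the set
$$\mathcal T(g,\epsilon)=\{w\in B:\ |\xi(w)|\le\epsilon,\ |\lambda(w)-\Lambda(g)|_\infty\le\epsilon\}.$$
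A point is **$\epsilon$-good** if it lies in $\mathcal T(g,\epsilon)$ for some $g\in\mathcal G_0$.

**Lemma 4.** For all $M,\epsilon>0$ there is $\epsilon'>0$ such that, w.o.p., every $(\epsilon',M)$-stable fixed point is $\epsilon$-good.

*Proof.* By lemma 1 and polynomial approximation of the exponential, such a point has $\lambda(w)$ in the compact set
$$\{\lambda:\ |\lambda|_\infty\le\mu+L,\ \ \|e^{-t(\lambda+\mathsf X)}\|_2\le2Me^{\sqrt t}\text{ for }t\le1/\epsilon'\}.$$
These sets decrease as $\epsilon'\downarrow0$. By lemma 3, their intersection lies in $\Lambda(\mathcal G_0)$. ∎

**Example 2 (zero-sum games).** If $\tau=0$, then $\langle\lambda(w)\rangle=\mu$, whereas $\langle\Lambda(g)\rangle=\langle1/g\rangle\ge1$ on $\mathcal G$. So for $\mu<1$ there are no $\epsilon$-good points with $\epsilon<1-\mu$.

### 2.4 Counting Stable Fixed Points

The next lemma replaces the Kac–Rice formula for approximate zeros. Let $\varphi_\sigma$ be the centered Gaussian density with covariance $\sigma^2I/d$.

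**Lemma 5 (thickening).** For $g\in\mathcal G$ and $\iota\in(0,1)$ there are $\sigma,\epsilon\in(0,\iota)$ such that, w.o.p., every $x\in\mathcal T(g,\epsilon)$ satisfies
$$\int_{|y-x|\le\iota}\varphi_\sigma(\xi(y))\,\mathbf 1\{y\in\mathcal T(g,\iota)\}\,dy\ \ge\ e^{-d(\Phi(g)+\iota)} .$$

*Proof.* Write $J=J(x)$. By lemmas 1 and 3, we can fix $\eta>0$ such that, for small $\epsilon$,
$$\det(J^\intercal J+\eta^2)^{1/2}\le e^{d(\Phi(g)+\iota/2)} .$$
Let $h$ be Gaussian with covariance $\frac{\sigma^2}d(J^\intercal J+\eta^2)^{-1}$. Its density is at most $\det(J^\intercal J+\eta^2)^{1/2}\varphi_\sigma(Jh)$. With probability at least $3/4$, both $|Jh|\le2\sigma$ and $|h|\le2\sigma/\eta$. For such $h$,
$$|\xi(x+h)-Jh|\le\epsilon+2L\sigma^2/\eta^2\le\iota\sigma/10,$$
provided $\sigma$ and then $\epsilon$ are small. It follows that $\varphi_\sigma(\xi(x+h))\ge e^{-\iota d/4}\varphi_\sigma(Jh)$. Also $|h|\le\iota$ and $x+h\in\mathcal T(g,\iota)$. Integrate over these $h$. ∎

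We always use the lemma in the same way. Let $\mathcal D$ be a set of $m$-tuples in $B$, with one point for each of $m$ games, and let $\mathcal D^\iota$ be its $\iota$-neighborhood in $B^m$. Discard the exceptional event of lemma 5. By Markov's inequality, the probability that some tuple in $\mathcal D$ has all its points of type $g$ and accuracy $\epsilon$ is at most
$$e^{md(\Phi(g)+\iota)}\int_{\mathcal D^\iota}\mathbb E\prod_{\alpha=1}^m\varphi_\sigma(\xi^\alpha(y^\alpha))\,\mathbf 1\{y^\alpha\in\mathcal T^\alpha(g,\iota)\}\,dy.\tag{4}$$
The bound also holds under any conditional law.

Exponential tilting changes only the mean of a Gaussian. So for a jointly Gaussian vector $\Xi$ and scalar $Z$,
$$\mathbb E\big[\varphi_\sigma(\Xi)\mathbf 1\{Z\ge z\}\big]\le\frac{\exp\!\big(-d(z-\mathbb EZ)+\frac{d^2}2\operatorname{Var}Z\big)}{\det\!\big(2\pi(\operatorname{Cov}\Xi+\sigma^2I/d)\big)^{1/2}} .\tag{5}$$
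Finally, a ball of radius $r$ in $\mathbb R^k$ has volume at most $(2\pi er^2/k)^{k/2}$.

Both lower bounds will lead to the following exponent, defined for $\kappa\in(0,\infty)^n$:
$$\Sigma(g,\kappa)=\Phi(g)+\tfrac12+\tfrac12\langle\log\kappa\rangle+\min_{b\in\mathbb R^n}\Big\{-\langle b\Lambda(g)\rangle+\tfrac12Q(b)+\tfrac12\langle b^2/\kappa\rangle\Big\}.\tag{6}$$

To estimate it, put $\hat u=3u/(2u+1)$ for $u>0$, so that $1/\hat u=\frac23+\frac1{3u}$. Define
$$\psi(u)=\frac{(1-u)^2}{u+\hat u}-(u-1-\log u)=\log u-\frac52+\frac1{4u}+\frac{27}{4(u+2)} .$$
Then $\psi(1)=0$ and $\psi'(u)=\dfrac{(u-1)^3}{u^2(u+2)^2}$. Hence $\psi(u)>0$ for $u\ne1$.

**Lemma 6 (the effect of rotation).** Let $-\frac1{n-1}<\rho<1$. There is $c_0>0$ such that $\Sigma(g,\kappa)<0$ whenever $g\in\mathcal G_0$ and $1<\langle\kappa\rangle\le1+c_0$.

*Proof.* Substitute $u=g^2/\kappa$ and $b=g(1+h)$ to obtain
$$2\Sigma=\min_h\Big\{\big\langle u-1-\log u+2h(u-1)+uh^2\big\rangle+Q(gh)\Big\}.$$
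Let $\rho_*>0$ be the smallest eigenvalue of $(\rho_{ij})$, and put $c_0=\rho_*g_0^2/n$. The numbers $q_i=g_i^2/(n\hat u_i)$ satisfy
$$\sum_iq_i=\tfrac23\langle g^2\rangle+\tfrac13\langle\kappa\rangle\le1+\tfrac{c_0}3,\qquad q_i\ge\frac{2g_0^2}{3n}.$$
The matrix $(\sqrt{q_i}\,\rho_{ij}\sqrt{q_j})$ thus has trace at most $1+c_0/3$, and each of its $n\ge2$ eigenvalues is at least $2c_0/3$. So its norm is at most one. Testing it on the vector $(h_i\sqrt{\hat u_i/n})_i$ gives $Q(gh)\le\langle\hat uh^2\rangle$.

Taking $h=(1-u)/(u+\hat u)$ now yields $2\Sigma\le-\langle\psi(u)\rangle$. The vector $u$ is not identically one, because $\langle\kappa\rangle>1\ge\langle g^2\rangle$. ∎

**Example 3 (why potential games escape).** Take $\rho=1$, $g\equiv1$ and $\kappa\equiv1/u$ with $u<1$. Then $2\Sigma=\log(1/u)-2(1-u)/(1+u)$, which is positive and of order $(1-u)^3$. The quadratic term cancels exactly, and any rotation destroys the cancellation.

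**Lemma 7 (the threshold).**

1. Let $\mu<1$. There are $c_1,\epsilon>0$ such that any given ball of radius $\sqrt{1+c_1}$ contains no $\epsilon$-good point w.o.p., uniformly in its center.
2. Let $1<\mu<\mu_1$. There is $t_0$ such that the following holds w.o.p., simultaneously for all weight decays in $[\mu,\mu_1]$. Every zero of $\xi$ with $\lambda=\Lambda(g)$ for some $g\in\mathcal G$ satisfies $\langle g^2\rangle<1$ and $\|e^{-t_0J}\|\le\frac12$.

*Proof.* Apply (4) with $m=1$ to a ball of squared radius $\delta\in(0,\infty]$. Put $\chi=\min(1,\mu^2\delta)$, and let $o(1)$ denote errors that vanish with $\iota$. Anderson's inequality and the chi-square tail bound give
$$\int_{\mathcal D^\iota}\mathbb E\varphi_\sigma(\xi(y))\,dy\le\mu^{-d}\exp\big(\tfrac d2(\log\chi+1-\chi+o(1))\big).$$
Independently, for any $b$, the condition on $\lambda$ has probability at most
$$\exp\big(-d(\langle b(\Lambda(g)-\mu)\rangle-\tfrac12Q(b)-o(1))\big).$$
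Take $b$ equal to $g$ with $n(1/g_i-\mu)$ added to its $i$th entry, and optimize over $i$. With $z=\mu g$ and $u=z^2/\chi$, the total bound is $\exp(d(\Sigma_1+o(1)))$, where
$$2\Sigma_1=\Big\langle u-1-\log u-\frac{(z-u)^2}u\Big\rangle-\max_i\frac{(1-z_i)^2}{g_i^2}.$$

Choose $\delta=1$ if $\mu<1$, and $\delta=\infty$ if $\mu>1$. In both cases $\langle g^2/u\rangle=\chi/\mu^2\le1$, so $\langle g^2/\hat u\rangle\le1$. The maximum is therefore at least $\langle(1-z)^2/\hat u\rangle$. By Cauchy–Schwarz,
$$\frac{(z-u)^2}u+\frac{(1-z)^2}{\hat u}\ge\frac{(1-u)^2}{u+\hat u},$$
so $2\Sigma_1\le-\langle\psi(u)\rangle\le0$. If $\Sigma_1=0$, then $u\equiv1$ and hence $z\equiv1$. That is, $g\equiv1/\mu$.

If $\mu<1$, this $g$ is not in $\mathcal G$. Every type is then excluded at some positive accuracy, even for $\delta$ slightly above one. Compactness of $\mathcal G_0$ proves the first claim.

If $\mu>1$, only $g\equiv1/\mu$ survives. For scalar $g$ with $0<|g|<1$, the values $\Lambda(g)=1/g+\tau g$ cover the half-plane $\operatorname{Re}>1+\tau$. Since $\mu+\tau/\mu>1+\tau$, lemma 3 places the spectrum of $\Lambda(1/\mu)+\mathsf X$ in the open right half-plane. Choose $t_0$ with $\|e^{-t_0(\Lambda(1/\mu)+\mathsf X)}\|\le\frac14$.

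By convergence of norms and Gaussian concentration, at a fixed $y$ the event $\|e^{-t_0(\Lambda(1/\mu)+X(y))}\|>\frac13$ has probability at most $e^{-cd}$. It is independent of $\xi(y)$ and $\lambda(y)$. For small $\iota$, it holds throughout the $\iota$-neighborhood of any point of this type with $\|e^{-t_0J}\|>\frac12$. Inserting it into (4) excludes such points.

The same $t_0$ works for larger weight decay. Each exclusion holds at positive accuracy, so it covers a neighborhood of the pair (weight decay, type). The relevant pairs form a compact set, which proves the second claim. ∎

### 2.5 An Overlap Gap

Several games have **correlation $p$** if the cross-covariance of any two of them is $p$ times the covariance of a single game. Given $c>0$, let $\delta_*(p)$ be the positive solution of
$$\delta=(1+c)\big(1-p\,\Gamma(\delta)\big).$$
The function $\Gamma$ is positive, decreasing and strictly convex, with $\Gamma(0)=1$ and $\Gamma'(0)=-1$. So the solution is unique and continuous on $[0,1]$, and it lies between $\delta_*(1)>0$ and $1+c$.

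**Theorem 8 (no stars of stable fixed points).** Let $-\frac1{n-1}<\rho<1$ and $0<c\le c_0$. There are $m$ and $\epsilon>0$ such that the following holds w.o.p., uniformly in $p\in[0,1]$. Given $m$ games with correlation $p$, there is no choice of an $\epsilon$-good point $x^\alpha$ from each game with
$$\big|\tfrac12|x^\alpha-x^\beta|^2-\delta_*(p)\big|\le\epsilon\qquad\text{for all }\alpha\ne\beta .$$

*Proof.* Fix $p$, a type $g\in\mathcal G_0$, and $\delta\in[0,\infty)^n$ with $\langle\delta\rangle=\delta_*(p)$. We first exclude tuples of type $g$ in which $\frac12|P_i(y^\alpha-y^\beta)|^2$ is close to $a_i:=\delta_i/n$ for all $i$ and all $\alpha\ne\beta$.

We compute at exact equality. For fixed $m$, perturbing the distances or $p$ by $O(\iota)$ changes the exponents by $o(1)$. Put $s=1-p\Gamma(\delta_*(p))$ and $\kappa=\delta/s$, so that $\langle\kappa\rangle=1+c$.

*Volume.* Write $v^\alpha=y^\alpha-\bar y$, where $\bar y$ is the mean of the tuple. Then
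$$P_iv^\alpha\cdot v^\beta=a_i(\mathbf 1_{\alpha=\beta}-1/m).$$
The centered tuple in block $i$ lies in a ball of squared radius $(m-1)a_i$ in dimension $(m-1)d/n$. The remaining orthogonal coordinate is $\sqrt m\,\bar y$. So the volume is at most
$$(2\pi e/d)^{md/2}(mR^2)^{d/2}\prod_i\delta_i^{(m-1)d/2n}.$$

*Density.* By (1), $d$ times the covariance of $(\xi^\alpha(y^\alpha))_\alpha$ equals $(sI_m+(1-s)\mathbf 1\mathbf 1^\intercal)\otimes I_d$ plus a matrix of bounded rank. The denominator in (5) is therefore at least $(2\pi s/d)^{md/2}$ times a constant depending on $m$ and $\sigma$.

If some $\delta_i=0$, these two estimates suffice with $m=2$, since the volume exponent tends to $-\infty$ as $\iota\to0$. So assume $\delta>0$.

*Stability.* Let
$$Y_i^\alpha=a_i\lambda_i^\alpha(y^\alpha)-P_iv^\alpha\cdot\xi^\alpha(y^\alpha).$$
For $\alpha\ne\beta$ we have $P_iv^\alpha\cdot(y^\alpha-y^\beta)=a_i$. The four terms of $\operatorname{Cov}(Y_i^\alpha,Y_j^\beta)$ that involve $\Gamma'$ therefore cancel. This leaves
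$$d\operatorname{Cov}(Y_i^\alpha,Y_j^\beta)=
\begin{cases}
\rho_{ij}a_ia_j+\mathbf 1_{i=j}\,a_i(1-1/m),&\alpha=\beta,\\
-\mathbf 1_{i=j}\,a_i(1-s)/m,&\alpha\ne\beta .
\end{cases}$$
Let $b$ be the minimizer in (6), and put $Z=\sum_{\alpha,i}(b_i/\delta_i)Y_i^\alpha$. Then
$$\mathbb EZ=\mu\langle b\rangle,\qquad d\operatorname{Var}Z\le m\big(Q(b)+\langle b^2/\kappa\rangle\big).$$
On the event in (4), $Z\ge m\langle b\Lambda(g)\rangle-o(1)$.

Combining the three estimates bounds (4) by
$$\exp\big(d\,(m\Sigma(g,\kappa)+O(\log m)+o(1))\big).$$
By lemma 6, this is exponentially small once $m$ is large and then $\iota$ is small.

We have excluded a neighborhood of each triple $(p,g,\delta)$. Finitely many neighborhoods cover the compact set of triples. Let $m_0$ be the largest tuple size they require, and take $\epsilon$ much smaller than a Lebesgue number of the cover. If $m$ is large enough, Ramsey's theorem shows that any tuple as in the statement contains $m_0$ points whose types and blockwise squared distances agree to within $\epsilon$. Those points form an excluded tuple. ∎

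## 3 Algorithms

### 3.1 Finding Stable Fixed Points

We consider two ways of measuring an algorithm. Both allow random seeds.

**Queries.** A query $(w,v)$ returns $\ell_i(w)$, $\nabla\ell_i(w)$ and $\nabla^2\ell_i(w)v$ for every player. Computation between queries is unrestricted. A step of SGA, which uses $\xi$, $J\xi$ and $J^\intercal\xi$, costs $O(n)$ queries.

**Sensitivity.** An algorithm $\mathcal A$ with access to the entire game has *sensitivity $D$* if
$$\mathbb E|\mathcal A(V)-\mathcal A(V')|^2\le D(1-p)$$
whenever $V,V'$ have correlation $p\in[0,1]$ and the two runs share their seed. By the Hermite expansion, a polynomial of degree $k$ in the game has sensitivity $2k\,\mathbb E|\mathcal A|^2$.

**Theorem 9 (dichotomy).**

1. Suppose $\mu>1$ or $\rho=1$. There is $M$ such that, for every $\epsilon>0$, some algorithm finds an $(\epsilon,M)$-stable fixed point with probability at least $1-\epsilon$. Its number of queries and its sensitivity are bounded independently of $d$.
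2. Suppose $\mu<1$ and $\rho<1$. For every $M$ there are $\epsilon,c,C>0$ such that the probability of outputting an $(\epsilon,M)$-stable fixed point is
   - **(a)** at most $e^{-cd}$ for every algorithm making at most $cd$ queries;
   - **(b)** at most $C(D/d)^{1/3}$ for every algorithm of sensitivity $D\ge1$.

By lemma 4, it suffices to prove the second part for $\epsilon$-good points. By example 2, we may assume $\rho>-\frac1{n-1}$. In the next two subsections, $c_*=\min(c_0,c_1)$.

### 3.2 Gradient Adjustments Need Linearly Many Queries

As an algorithm runs, more and more of its eventual output lies in the span of the vectors it has seen. We show that the remainder must pass through the window excluded by lemma 6.

*Proof of 2(a).* Fix the seed.

**States.** A *state* consists of a subspace $E=\bigoplus_iE_i$, with $E_i$ in block $i$, and the Gaussian law of the game given finitely many observations. Write $E_i^\perp$ for the complement of $E_i$ within block $i$. There are two kinds of observation.

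- A *scalar* observation is a value of some $V_j$, or a derivative of it along $E$, at a point of $E$.
- A *vector* observation is the gradient of such a quantity, projected onto some $E_i^\perp$. Its observed value is zero.

Either kind may carry independent isotropic Gaussian noise. Adding a known vector to $E_i$ produces another state. So does revealing a projected gradient and then adding it to $E_i$, even when these moves are chosen adaptively.

Under the prior, (1) shows that the vector observations are independent of the scalar ones. Their components along orthonormal directions are independent, and identically distributed within each block.

Fix a state in which $\dim E$ is a small fraction of $d$. For $x\in\mathbb R^d$, let $v$ be its component orthogonal to $E$. Let $u\in E_i^\perp$ be a unit vector orthogonal to $v$. Define
$$\delta_i=n|P_iv|^2,\qquad s_i=d\operatorname{Var}(\partial_uV_i(x)\mid\text{state}),\qquad Y_i=|P_iv|^2\lambda_i(x)-P_iv\cdot\xi(x).$$
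By (1), the prior covariances with the field are
$$\operatorname{Cov}(\partial_uV_i(x),V_j(y))=\tfrac{\rho_{ij}}d\Gamma(r)\,u\cdot y,\qquad
\operatorname{Cov}(Y_i,V_j(y))=-\tfrac{\rho_{ij}}d\Gamma(r)\,P_iv\cdot y .\tag{7}$$

Both expressions vanish for $y\in E$, so scalar observations are irrelevant to these variables. The first is correlated only with components of vector observations along $u$. Hence $s_i$ does not depend on $u$. Off a subspace of dimension at most $\dim E+n$, the conditional covariance of $\xi(x)$ is $\sum_is_iP_i/d$.

The second expression has the same form, with $-P_iv$ in place of $u$. So $Y_i$ has conditional mean zero, and the observations explain a variance of $|P_iv|^2(1-s_i)/d$. The explained parts are independent for different $i$. Therefore
$$d\operatorname{Cov}(Y_i,Y_j\mid\text{state})=\frac{\rho_{ij}\delta_i\delta_j}{n^2}+\mathbf 1_{i=j}\frac{\delta_is_i}n.\tag{8}$$

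We also need two properties of $s_i$. First, it is Lipschitz in $x$, uniformly over states, because conditioning reduces the variance of increments. Second, for any fixed $k$,
$$1\ge s_i\ge(1-1/k)\big(1-\Gamma(|v|^2)\big).\tag{9}$$
To prove (9), replace $v$ by $k$ mutually orthogonal vectors of the same length, all orthogonal to $E$ and $u$. By (7), the $k$ resulting derivatives have the same covariance with every observation. The explained variance is thus at most the variance of their average, which is $\frac1d\big(\Gamma(|v|^2)+(1-\Gamma(|v|^2))/k\big)$.

Put $\kappa=\delta/s$. Since $\Gamma'(0)=-1$, (9) gives a constant $\delta_0>0$ such that
$$0<|v|^2\le2\delta_0\quad\Longrightarrow\quad\langle\kappa\rangle<1+c_*/2 .\tag{10}$$

**Forbidden points.** Call $x$ *forbidden* in a state if it is $\epsilon$-good, $|v|^2\ge\delta_0$, and $\langle\kappa\rangle\in[1+c_*/2,\,1+c_*]$. By (9), the corresponding triples $(g,\delta,s)$ lie in a compact set on which $s>0$.

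Fix such a triple, and apply (4) conditionally to the points whose parameters are within $\iota$ of it. Use (5) with $Z=\sum_i(b_i/\delta_i)Y_i$, where $b$ is the minimizer in (6). Up to errors $e^{o(1)d}$, the contributions are:

- the volume $(2\pi e/d)^{d/2}e^{d\langle\log\delta\rangle/2}$;
- the density $(d/2\pi)^{d/2}e^{-d\langle\log s\rangle/2}$;
- by (8), the tilt $\exp\big(d(-\langle b\Lambda(g)\rangle+\frac12Q(b)+\frac12\langle b^2/\kappa\rangle)\big)$.

The errors are small if $\iota$ is small and $\dim E/d$ is small in terms of $\iota$ and $\sigma$. So (4) is at most $e^{d(\Sigma(g,\kappa)+o(1))}$. If some $\delta_i=0$, the volume and density bounds alone suffice.

By lemma 6 and compactness, there are $\epsilon,c'>0$ with the following property. In every state with $\dim E\le c'd$, a forbidden point exists with conditional probability at most $e^{-c'd}$, apart from the exceptional event of lemma 5. That event does not depend on the state.

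**Interpolation.** We simulate each query by $O(n^2)$ moves. First add the block components of its two arguments to $E$. Then reveal its answers one block at a time, adding each to $E$. Components along the current $E$ are scalar observations. At the end, add the blocks of the output $x$.

Insert intermediate states into each move, indexed by a fine fixed grid of angles $\phi\in[0,\pi/2]$.

- Suppose the move adds a unit vector $e\in E_i^\perp$. The intermediate state instead adds $e\sin\phi+e'\cos\phi$, where $e'\in E_i^\perp\cap e^\perp$ is a fresh uniformly random unit vector. The $s_j$ are unchanged.
- Suppose the move reveals $z\in E_i^\perp$. Conditionally, $z$ is a centered isotropic Gaussian, and we skip the move if it is zero. The intermediate state instead reveals and adds $z\sin\phi+z'\cos\phi$, where $z'$ is a fresh copy of $z$. Then $s_i$ falls by $\sin^2\phi$ times its total fall in the move.

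For any fixed tolerance, the following holds w.o.p. in all moves. The normalized fresh vectors are orthogonal to the direction of $x$ within that tolerance, and $z,z'$ are nearly orthogonal with nearly equal lengths. So if $x\in B$, its parameters $\delta_i$ and $s_i$ change by an arbitrarily small constant between consecutive states.

Suppose $x$ is $\epsilon$-good. Initially $E=0$ and $s\equiv1$, so w.o.p. $\langle\kappa\rangle=|x|^2>1+c_*$ by lemma 7. Finally $v=0$. By (10), there is a first state with $\langle\kappa\rangle\le1+c_*$. Its predecessor has $|v|^2>2\delta_0$, so it has $|v|^2\ge\delta_0$. In that region $\kappa$ is Lipschitz in $(\delta,s)$, by (9). Hence $x$ is forbidden in this state.

With at most $cd$ queries and $c$ small, there are $O(d)$ states, and all have $\dim E\le c'd$. A union bound completes the proof. ∎

### 3.3 Algorithms of Low Sensitivity

*Proof of 2(b).* Take $m,\epsilon$ from theorem 8 with $c=c_*$. Reduce $\epsilon$ so that the first part of lemma 7 holds with $2\epsilon$. Let $\pi$ be the probability that the output is $\epsilon$-good, and suppose $\pi>C(D/d)^{1/3}$.

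**A chain of games.** Fix a small $\gamma>0$. Let $V^0,\dots,V^N$ be a stationary Gaussian Markov chain of games in which neighbors have correlation $1-h$. Here $h$ is a small constant times $\pi^2/D$. Choose an even $N=O(1/h)$ for which $(1-h)^N$ is a small constant. Let $x_k=\mathcal A(V^k)$, with a common seed.

Call a step *successful* if both of its outputs are $\epsilon$-good and they differ by at most $\gamma$. The transition operator is positive semidefinite, so both outputs are good with probability at least $\pi^2$. They differ by more than $\gamma$ with probability at most $Dh/\gamma^2\le\pi^2/2$.

Let $\mathcal S$ be the transition operator on pairs (game, seed), restricted to successful steps. It is self-adjoint. By the spectral theorem and Jensen's inequality, all steps succeed with probability
$$(1,\mathcal S^N1)\ge(1,\mathcal S1)^N\ge\beta:=(\pi^2/2)^N .$$
Both $N$ and $\log(1/\beta)$ are $O(D/\pi^3)$. They are therefore arbitrarily small multiples of $d$ when $C$ is large.

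Independent continuations of the same $V^0$ have correlation $p_k=(1-h)^{2k}$ at time $k$. By theorem 8 and Markov's inequality, we can fix $V^0$ and the seed so that three things hold:

- all steps succeed with conditional probability at least $\beta/2$;
- at each time, $m$ independent continuations contain a tuple excluded by theorem 8 with probability at most $e^{-c'd}$;
- $V^0$ satisfies the first part of lemma 1.

Indeed, the first condition holds with probability at least $\beta/2$, which exceeds the probability that the others fail. Condition further on all steps succeeding.

**Crossing the gap.** Put $\vartheta=1/(2m^2)$. For $1\le j\le N+2$, let $r_k(j)$ be the least radius of a ball that contains $x_k$ with probability at least $\vartheta^j$. Then $r_0(j)=0$ and $|r_{k+1}(j)-r_k(j)|\le\gamma$.

At the last time, $V^N=\sqrt{p_N}\,V^0+\sqrt{1-p_N}\,V'$ with $V'$ independent of $V^0$. Since $p_N$ is small, w.o.p. every $\epsilon$-good point of $V^N$ is $2\epsilon$-good for $V'$. By lemma 7, a ball of radius $\sqrt{1+c_*}$ contains $x_N$ with probability at most $2e^{-c'd}/\beta<\vartheta^{N+2}$. Hence $r_N(j)>\sqrt{\delta_*(p_N)}$.

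For small $h$, the radius $\sqrt{\delta_*(p_k)}$ also changes by at most $\gamma$ per step. So for each $j$ there is a time $k$ at which $r_k(j)$ is within $2\gamma$ of it. Two indices $j<j'$ must share the same time $k$.

Write $r=\sqrt{\delta_*(p_k)}$. There is a ball of radius $r+2\gamma$, with center $z$ say, that contains $x_k$ with probability at least $\vartheta^j$. Every ball of radius less than $r-2\gamma$ has probability less than $\vartheta^{j+1}$.

Condition on $x_k$ lying in the first ball. Then $|x_k-z|\ge r-3\gamma$ except with probability $\vartheta$. For any unit vector $e$, the cap where $(x-z)\cdot e\ge3\sqrt{\gamma r}$ fits inside a ball of radius less than $r-2\gamma$. So it too has probability at most $\vartheta$.

Consequently, with probability at least $1-m^2\vartheta=\frac12$, all pairs among $m$ independent samples satisfy
$$\tfrac12|x^\alpha-x^\beta|^2=r^2+O(\sqrt\gamma).$$
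For small $\gamma$ this is a tuple excluded by theorem 8. Undoing the last two conditionings gives
$$\tfrac12\big(\vartheta^{N+2}\beta/2\big)^m\le e^{-c'd},$$
which is false when $C$ is large. ∎

### 3.4 The Tractable Cases

*Proof of 1.* We work on the events of lemma 1 and, when $\mu>1$, lemma 7.

**Strong weight decay.** Let $\mu>1$. For a large weight decay $\mu_1$, the map $w\mapsto-f(w)/\mu_1$ is a contraction of $B$, so iteration approximates its fixed point. At that point every $\lambda_i\ge3$, and hence $\lambda\in\Lambda(\mathcal G)$.

Follow this zero as the weight decay decreases to $\mu$. While $\lambda\in\Lambda(\mathcal G)$, lemma 7 places $\lambda$ in the open set $\Lambda(\mathcal G^\circ)$ and gives $\|e^{-t_0J}\|\le\frac12$. The latter bounds both $\sup_t\|e^{-tJ}\|$ and $\|J^{-1}\|$ by constants. The condition $\lambda\in\Lambda(\mathcal G)$ is thus open and closed along the branch. So the branch continues to $\mu$ with bounded speed.

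The Hamiltonian $\mathcal H=\frac12|\xi|^2$ has gradient $J^\intercal\xi$ and Hessian $J^\intercal J+O(|\xi|)$. It is smooth and strongly convex on a ball of constant radius around each zero on the branch. Lower the weight decay in small constant steps, running a constant number of gradient steps on $\mathcal H$ after each. This tracks the branch. A further $O(\log(1/\epsilon))$ steps reach a point with $|\xi|\le\epsilon$ and $\|e^{-t_0J}\|\le\frac34$, which is $(\epsilon,M)$-stable for a constant $M$.

**Potential games.** Let $\rho=1$, so that $\xi=\nabla\phi$ with $\phi=\frac\mu2|w|^2+V_1$. Fix a small step $h$, and let $\gamma\ll h$. Choose a polynomial $q$ within $\gamma$ of $\max(-t,0)$ on $[-\mu-L,\mu+L]$. Iterate
$$w\leftarrow w-h\xi(w)+\gamma\,q(J(w))z,$$
where $z$ is a fresh uniformly random unit vector. By lemma 1 the iterates stay in $B$.

Let $J_-$ be the negative part of $J$. By Taylor's theorem, the expected decrease of $\phi$ in one step is at least
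$$\frac h4|\xi|^2+\frac{\gamma^2}{2d}\operatorname{Tr}J_-^3-O(\gamma^3).$$
Since $\phi$ is bounded on $B$, a uniformly chosen iterate among the first $\lceil\gamma^{-3}\rceil$ satisfies
$$\mathbb E\big[|\xi|^2+\tfrac1d\operatorname{Tr}J_-^3\big]=O(\gamma).$$
For $t\le1/\epsilon$, splitting the spectrum at $-\sqrt\epsilon$ gives
$$\tfrac1d\|e^{-tJ}\|_F^2\le e^{2\sqrt t}+e^{2L/\epsilon}\epsilon^{-3/2}\,\tfrac1d\operatorname{Tr}J_-^3 .$$
For small $\gamma$, the iterate is therefore $(\epsilon,2)$-stable with probability at least $1-\epsilon$.

**Sensitivity.** Project all iterates onto $B$, which does not affect either argument. Each step is Lipschitz in the current point and in the game, measured in $C^3(B)$. The Lipschitz constant is polynomial in the $C^3(B)$ norms of the games, and these norms have bounded moments. Two games with correlation $p$ differ by $O(\sqrt{1-p})$ in every moment of that norm. A bounded number of steps therefore has bounded sensitivity. ∎

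## 4 Discussion

The decomposition of the Jacobian suggests treating a game as an optimization problem plus a rotation to be corrected. Near a stable fixed point that view is accurate. Globally, for random games below the threshold, it fails for every nonzero rotation. Marginal minima are accessible because of the exact cancellation in example 3, and no adjustment of the gradients can restore that cancellation. The accuracy $\epsilon$ at which hardness begins does shrink as $\rho\to1$, as it must.

The results have limits. They concern Gaussian games and leave out the critical value $\mu=1$. Theorem 2 proves existence only for small weight decay. Definition 2 excludes fixed points whose transient amplification grows with the dimension. Failure of polynomials of degree $o(d)$ is commonly read as evidence that exponential time is needed, but it is not a proof of that.

**Solution concepts.** Letcher et al. asked what the right solution concept for games between neural networks is. If such games resemble random ones, stable fixed points are a poor candidate. Where training does converge to one, the explanation should be sought in structure that random games lack, or in regularization strong enough to pass the threshold.
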